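\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}

\title{Empirical dynamics by standardization and a single spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Yao (2010) showed that a differentiable Gaussian process obeys a first order linear differential equation whose drift is independent of the current level of the process. We obtain this theorem, in full, by applying the product rule to the standardized process. We also give a direct analysis of the estimates of the components of the equation, in which one operator inequality replaces the perturbation of individual eigenfunctions and their derivatives. Here the published rates cannot all be proved: an example shows that they are false under the published assumptions. Under some further regularity conditions on the smoothing steps, we prove a sharper form of the published rate for the varying coefficient function and corrected rates for the other components. The corrected rates imply the published ones for a bounded number of components, and for polynomially or geometrically decaying eigenvalues when the derivative bandwidth has the optimal order.
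\end{abstract}

\section{Introduction}

Longitudinal studies often record only a few noisy values of each trajectory, while the questions of interest concern rates of change. Pooling across subjects makes it possible to estimate the covariance structure of such data [Yao, M\"uller and Wang (2005)] and its derivatives [Liu and M\"uller (2009), Dai, M\"uller and Tao (2018)]. Liu and M\"uller (2009) noted that, for a Gaussian process, the conditional mean of the derivative is linear in the current level. M\"uller and Yao (2010), henceforth MY, turned this into a differential equation for individual trajectories (their Theorem~1) and stated convergence rates for estimates of its components (their Theorems~2 and~3). A nonlinear version is due to Verzelen, Tao and M\"uller (2012). Our theorems are numbered as in MY.

MY derive the equation from the Gaussian regression formula and from termwise differentiation of two eigenfunction series. That argument is already short, but neither ingredient is needed. Once the centered process is written as its standard deviation times a process of unit variance, the equation is the product rule. The fact behind this, that a process of constant variance is uncorrelated with its derivative, is classical in the study of level crossings, as is the normalization itself [Cram\'er and Leadbetter (1967), Edelman and Kostlan (1995), Adler and Taylor (2007)].

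For the rates, MY perturb each eigenvalue, eigenfunction and eigenfunction derivative, sum the errors, and treat the estimates one after another. We use instead that all the truncated sums are values of one bilinear form, given by a truncated inverse of the covariance operator. A single inequality, involving only the gap at the truncation point, controls this form. It is proved by the resolvent method [Kato (1995)], which was applied to regularized inverses of covariance operators by Cardot, Mas and Sarda (2007). The closest bound known to us is that of Tran and Vishnoi (2025), who integrate $z^{-1}$ times a resolvent difference to perturb low rank inverses; ours is weighted by the square root of the covariance operator. The norm in which we measure smoothing errors is the one through which Holzmann and Wilk (2026) transfer uniform rates to a fixed eigenfunction.

Theorem~1 is proved at full strength. For Theorem~3 of MY this is impossible, because part of it is false. Our Theorems~2 and~3 use conditions (C1)--(C3) and a rule for singular local fits, none of which MY state, and we point out where the conclusions differ.

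The data model is that of MY. For independent copies $X_1,\ldots,X_n$ of a process $X$ one observes
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\ldots,N_i .
\]
The errors are i.i.d.\ with mean zero and finite variance, and processes, designs and errors are mutually independent.

Section~2 presents the differential equation and Section~3 the rates. The counterexample is in Section~4, and Section~5 has concluding remarks. Estimators, auxiliary results and proofs are collected in Appendices A.1, A.2 and A.3.

\section{Empirical dynamics}

\subsection{Functional principal components}

Let $\T$ be a compact interval, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T)$. For operators, $\|\cdot\|$ is the operator norm. Let $X$ have mean $\mu$ and continuous covariance $G$. The integral operator $\bG$ with kernel $G$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Put $x(t)=X(t)-\mu(t)$, and let $\mathcal H$ be the closed linear span of $\{x(t):t\in\T\}$ in mean square. The Karhunen--Lo\`eve theorem [Ash and Gardner (1975)] says that the variables $\lambda_k^{-1/2}\int x(t)\phi_k(t)\,dt$ form an orthonormal basis of $\mathcal H$, in which $x(t)$ has coordinates $\lambda_k^{1/2}\phi_k(t)$.

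\subsection{The differential equation}

Differentiability may be understood pathwise or in mean square. We take $\var\{X(t)\}>0$, as is necessary for $\beta$ to be defined.

\begin{theorem}\label{t1}
A differentiable Gaussian process $X$ satisfies
\begin{equation}\label{de}
X^{(1)}(t)-\mu^{(1)}(t)=\beta(t)\{X(t)-\mu(t)\}+Z(t),\qquad t\in\T,
\end{equation}
with
\begin{equation}\label{beta}
\beta(t)=\frac12\frac{d}{dt}\log\var\{X(t)\}
=\frac{\cov\{X^{(1)}(t),X(t)\}}{\var\{X(t)\}}
=\frac{\sum_k\lambda_k\phi_k^{(1)}(t)\phi_k(t)}{\sum_k\lambda_k\phi_k(t)^2}.
\end{equation}
The drift $Z$ is a centered Gaussian process, $Z(t)$ is independent of $X(t)$ for each $t$, and the covariance of $Z$ is
\begin{equation}\label{gz}
G_z(t,s)=\sum_k\lambda_k\{\phi_k^{(1)}(t)-\beta(t)\phi_k(t)\}
\{\phi_k^{(1)}(s)-\beta(s)\phi_k(s)\}.
\end{equation}
\end{theorem}

Multiplying out (\ref{gz}) gives the four sums in formula (8) of MY. The proof also yields
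\begin{equation}\label{rep}
G^{(\nu,\eta)}(t,s)=\cov\{X^{(\nu)}(t),X^{(\eta)}(s)\}
=\sum_k\lambda_k\phi_k^{(\nu)}(t)\phi_k^{(\eta)}(s),\qquad \nu,\eta\in\{0,1\}.
\end{equation}

\subsection{Decomposition of variance}

The two terms on the right of (\ref{de}) are independent. The drift has variance $V(t)=G_z(t,t)$, and the linear term accounts for the proportion
\[
R^2(t)=\frac{G^{(1,0)}(t,t)^2}{G(t,t)\,G^{(1,1)}(t,t)}
\]
of $\var\{X^{(1)}(t)\}$. Thus $\beta$, $G_z$, $V$ and $R^2$ are rational functions of values of the kernels (\ref{rep}), with only variances in the denominators. It is therefore enough to estimate these kernels.

\section{Asymptotic properties}

From now on $X$ is as in Theorem~\ref{t1} and, as in MY, its positive eigenvalues are simple. Let $\hat\mu^{(\nu)}$ and $\hat G^{(\nu,0)}$, $\nu=0,1$, be the local polynomial estimates of Appendix~A.1, with bandwidths $h_{\mu,\nu}$ and $h_{G,\nu}$. Let $(\hat\lambda_k,\hat\phi_k)$ be the ordered eigenpairs of the operator $\hat\bG$ with kernel $\hat G=\hat G^{(0,0)}$. For $K=K(n)$ define
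\begin{equation}\label{plug}
\hat\phi_k^{(\nu)}(t)=\frac{\langle\hat G^{(\nu,0)}(t,\cdot),\hat\phi_k\rangle}{\hat\lambda_k},
\qquad
\hat G_K^{(\nu,\eta)}(t,s)=\sum_{k\le K}\hat\lambda_k\hat\phi_k^{(\nu)}(t)\hat\phi_k^{(\eta)}(s).
\end{equation}
Substituting $\hat G_K^{(\nu,\eta)}$ for $G^{(\nu,\eta)}$ gives the estimates $\hat\beta_K$, $\hat G_{z,K}$, $\hat V_K$ and $\hat R_K^2$ of MY.

For a kernel $\Phi$, write $\|\Phi\|_s^2=\iint\Phi^2$ and $\|\Phi\|_u^2=\int\Phi(t,t)^2\,dt$. Put
\[
a_\nu=\frac1{\sqrt n\,h_{G,\nu}^{\nu+1}}+h_{G,\nu}^2,\qquad
\gamma_k=\lambda_k-\lambda_{k+1},\qquad
\delta_k=\min_{j\le k}\gamma_j,\qquad
\alpha_n=Ka_1+a_0\sum_{k\le K}\delta_k^{-1}.
\]
The truncation errors are
\[
R^*_{K,\nu}(t,s)=\sum_{k>K}\lambda_k\phi_k^{(\nu)}(t)\phi_k^{(\nu)}(s),\qquad
R_{K,\nu}(t)=R^*_{K,\nu}(t,t),\qquad r_K=\|R_{K,0}\|+\|R_{K,1}\|.
\]
In this notation MY assume the following, together with the smoothness conditions (B1)--(B3) of Appendix~A.2.
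\begin{itemize}
\item[(A1)] Subjects are i.i.d. The $N_i$ are copies of a bounded positive integer variable $N$ with $P(N\ge2)>0$, independent of the times and responses.
\item[(A2)] All bandwidths tend to zero, $nh_{\mu,\nu}^{2\nu+1}\to\infty$ and $nh_{G,\nu}^{2\nu+2}\to\infty$ for $\nu=0,1$.
\item[(A3)] $G^{(\nu,\nu)}(t,t)\ge c>0$ for $t\in\T$ and $\nu=0,1$.
\item[(A4)] $\alpha_n\to0$ and $r_K\to0$.
\end{itemize}
Our additional conditions (C1)--(C3), also in Appendix~A.2, concern the smoothing steps only. They place no restriction on eigenvalues or eigenfunctions.

\begin{theorem}\label{t2}
Under \textup{(A1), (A2), (B1)--(B3)} and \textup{(C1)--(C3)}, for $\nu=0,1$,
\begin{align}
\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|&=O_p\{(nh_{\mu,\nu}^{2\nu+1})^{-1/2}+h_{\mu,\nu}^2\},\label{mu}\\
e_\nu:=\sup_{t\in\T}\|\hat G^{(\nu,0)}(t,\cdot)-G^{(\nu,0)}(t,\cdot)\|&=O_p(a_\nu).\label{e}
\end{align}
With signs chosen so that $\langle\hat\phi_k,\phi_k\rangle\ge0$, and uniformly over all $k$ with $\lambda_k\ge2\|\hat G-G\|_s$,
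\begin{equation}\label{phi}
\|\hat\phi_k^{(1)}-\phi_k^{(1)}\|=O_p\{\lambda_k^{-1}(a_1+a_0/\delta_k)\}.
\end{equation}
\end{theorem}

MY state (\ref{e}) in the weaker norm $\|\cdot\|_s$. They state (\ref{phi}) for all $k$, but outside the range above nothing keeps the denominator $\hat\lambda_k$ away from zero. The next theorem uses only (\ref{e}).

\begin{theorem}\label{t3}
Assume \textup{(A1)--(A4), (B1)--(B3)} and \textup{(C1)--(C3)}.
\begin{itemize}
\item[\textup{(a)}] $\|\hat\beta_K-\beta\|=O_p(a_0/\gamma_K+\sqrt K\,a_1+r_K)$, which is $O_p(\alpha_n+r_K)$.
\item[\textup{(b)}] Suppose also that $a_1^2=o(\lambda_K)$, and put $\omega_n=a_0/\gamma_K+a_1/\sqrt{\lambda_K}$. Then
\[
\|\hat G_K^{(1,1)}-G^{(1,1)}\|_s=O_p(\omega_n+\|R^*_{K,1}\|_s),\qquad
\|\hat G_K^{(1,1)}-G^{(1,1)}\|_u=O_p(\omega_n+\|R_{K,1}\|),
\]
and each of $\|\hat G_{z,K}-G_z\|_s$, $\|\hat G_{z,K}-G_z\|_u$, $\|\hat V_K-V\|$ and $\|\hat R_K^2-R^2\|$ is $O_p(\omega_n+r_K)$.
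\end{itemize}
\end{theorem}

MY assert the bounds in (b) with $\alpha_n$ in place of $\omega_n$ and without the condition $a_1^2=o(\lambda_K)$. Their bounds follow in two common situations.

\begin{corollary}\label{cor}
Assume \textup{(A1)--(A4), (B1)--(B3)} and \textup{(C1)--(C3)}. The bounds in Theorem~\ref{t3}\textup{(b)} hold with $\alpha_n$ in place of $\omega_n$ if either
\textup{(i)} $K$ is bounded, or
\textup{(ii)} $K\to\infty$, $\lambda_K=O(\lambda_{K+1})$ and $a_1=O(a_0^{3/4})$.
\end{corollary}

The eigenvalue condition in (ii) covers polynomial and geometric decay. Since $a_0\ge n^{-1/3}$ for every $h_{G,0}$, the last condition holds for $h_{G,1}\asymp n^{-1/8}$, which gives $a_1$ its smallest order $n^{-1/4}$.

\section{A counterexample}

Some condition beyond (A4) is needed in Theorem~\ref{t3}(b). Take $\T=[0,1]$, $\mu=0$ and $\lambda_k=\exp(-3^k)$, so that $\lambda_k=\lambda_{k-1}^3$. Let $X$ be the periodic Gaussian process with $\phi_1(t)=\sqrt2\sin2\pi t$, $\phi_2(t)=\sqrt2\cos2\pi t$ and, for even $k\ge4$,
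\[
\phi_{k-1}(t)=\cos\{2\pi(k-1)t\}+\cos(2\pi kt),\qquad
\phi_k(t)=\cos\{2\pi(k-1)t\}-\cos(2\pi kt).
\]
Each subject is observed, with Gaussian errors, at two independent times that are uniform on $[-1,2]$. Let $\kappa_1$ be the Epanechnikov kernel and $\kappa_2(u,v)=\kappa_1(u)\kappa_1(v)$. For large $n$, let $K$ be the largest even integer with $\lambda_K\ge1/\log n$. Take $h_{G,1}=K^{-2}$ and all other bandwidths equal to $n^{-1/6}$.

\begin{proposition}\label{prop}
This model satisfies \textup{(A1)--(A4), (B1)--(B3)} and \textup{(C1)--(C3)}. Nevertheless $\|\hat G_K^{(1,1)}\|_s$, $\|\hat G_K^{(1,1)}\|_u$ and $\|\hat V_K\|$ tend to infinity in probability.
\end{proposition}

Both displays (19) and (20) of MY therefore fail here. Smoothing bias carries part of component $K-1$ into direction $\phi_K$, where it is divided by the much smaller $\lambda_K$. The proof in MY misses this because it bounds the error in the $k$th term of $\hat G_K^{(1,1)}$ by $\lambda_k\|\hat\phi_k^{(1)}-\phi_k^{(1)}\|$. That omits the factor $\|\hat\phi_k^{(1)}\|+\|\phi_k^{(1)}\|$, which is unbounded in $k$.

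\section{Discussion}

Equation (\ref{de}) splits the velocity of the curve $t\mapsto x(t)$ in $\mathcal H$ into a radial and a tangential part. Gaussianity serves to turn their orthogonality into independence. For any mean square differentiable process the same proof gives (\ref{de})--(\ref{rep}), with $Z(t)$ uncorrelated with $X(t)$.

In estimation, the gaps among the first $K$ eigenvalues do not enter the bounds. The coefficient $\beta$ is more stable than the drift covariance because it involves only one derivative, so that the division by $\hat\lambda_k$ cancels. We do not claim that the rates are optimal.

\appendix
\section*{Appendix}
\setcounter{section}{1}
Throughout, $C$ denotes constants that do not depend on $n$, $K$, $k$, $t$ or $s$.

\subsection{Estimation procedures}

Fix $\nu$ and $(t,s)$, and let $h=h_{G,\nu}$. Put $w_{ijl}=(T_{ij}-t,T_{il}-s)/h$ and $p(u,v)=(1,u,\ldots,u^{\nu+1},v)^T$. With the raw covariances $\hat W_{ijl}=\{Y_{ij}-\hat\mu(T_{ij})\}\{Y_{il}-\hat\mu(T_{il})\}$, define
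\[
S=\frac1{nh^2}\sum_i\sum_{j\ne l}(\kappa_2pp^T)(w_{ijl}),\qquad
\hat B=\frac1{nh^2}\sum_i\sum_{j\ne l}(\kappa_2p)(w_{ijl})\hat W_{ijl}.
\]
The weighted least squares coefficients are $\hat\theta=S^{-1}\hat B$, and $\hat G^{(\nu,0)}(t,s)=h^{-\nu}\hat\theta_\nu$, where $\hat\theta_\nu$ is the coefficient of $u^\nu$. The estimate $\hat\mu^{(\nu)}$ is the univariate analogue, with responses $Y_{ij}$, kernel $\kappa_1$, basis $1,u,\ldots,u^{\nu+1}$ and normalization $nh$. These are the fits (21) and (22) of MY.

Condition (A2) permits empty smoothing windows, so a rule for singular fits is needed. Under the conditions below, the smallest eigenvalue of
\[
ES=E\{N(N-1)\}\int(\kappa_2pp^T)(w)\,f_2\{(t,s)+hw\}\,dw
\]
is at least $2c_0$ for all $(t,s)\in\T^2$ and all large $n$, if $c_0>0$ is small enough. We fix such a $c_0$ and set $\hat\theta=0$ wherever $S$ has an eigenvalue below $c_0$. The mean is treated likewise.

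If $nh_{G,\nu}^2/\log n\to\infty$ and $nh_{\mu,\nu}/\log n\to\infty$, then with probability tending to one the rule is never used. Indeed, Bernstein's inequality gives $P(|S-ES|>c_0/2)\le C\exp(-nh^2/C)$ at each point. As $S$ has Lipschitz constant $O(h^{-3})$, a union bound over a grid of polynomial size suffices. The univariate case is the same.

\subsection{Additional assumptions and auxiliary results}

As in MY, $\T$ lies in the interior of the design region. Let $\T_\delta$ be its closed $\delta$-neighborhood, for some $\delta>0$, and let $f_1$ and $f_2$ be the densities of one and of two observation times of a subject. MY assume:
\begin{itemize}
\item[(B1)] $f_1\in C^5(\T_\delta)$, $f_2\in C^5(\T_\delta^2)$, and $f_1>0$ on $\T_\delta$.
\item[(B2)] $\mu\in C^5(\T_\delta)$ and $G\in C^5(\T_\delta^2)$.
\item[(B3)] $\kappa_1$ and $\kappa_2$ are bounded, compactly supported densities of second order, that is, with vanishing first moments.
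\end{itemize}
We add:
\begin{itemize}
\item[(C1)] $f_2>0$ on $\T_\delta^2$, the kernels are Lipschitz, and $\kappa_2(u,v)=\kappa_2(v,u)=\kappa_2(-u,-v)$.
\item[(C2)] $E\varepsilon_{ij}^4<\infty$.
\item[(C3)] $d_n:=\sup_{\T_{\delta/2}}|\hat\mu-\mu|=O_p\{\min(a_0,h_{G,1}a_1)\}$.
\end{itemize}
The first symmetry in (C1) makes $\hat\bG$ self-adjoint, and the second gives $\hat G^{(1,0)}$ a bias of order $h^2$. Condition (C3) keeps the error in the mean from dominating the raw covariances, which (A2) alone would allow. Its right side is never of smaller order than $n^{-3/8}$, whereas the usual uniform rate for $h_{\mu,0}\asymp n^{-1/5}$ is $n^{-2/5}(\log n)^{1/2}$ [compare Li and Hsing (2010), Corollary~3.2].

\begin{lemma}\label{l1}
Assume \textup{(A1)} and \textup{(B1)}. Let $\psi$ be Lipschitz with compact support. Let $W_{ijl}$ be a fixed function of the data of subject $i$, whose fourth moment given $N_i$ and $(T_{ij},T_{il})\in\T_\delta^2$ is bounded. If $h\to0$ and $nh^2\ge1$, then $A(t,s)=(nh^2)^{-1}\sum_i\sum_{j\ne l}\psi(w_{ijl})W_{ijl}$ satisfies
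\[
\sup_{t\in\T}\|A(t,\cdot)-EA(t,\cdot)\|=O_p\{(nh^2)^{-1/2}\}.
\]
For the univariate analogue $A(t)$, normalized by $nh$, and any $h\to0$, one has $\|A-EA\|=O_p\{(nh)^{-1/2}\}$ and $\sup_{\T_{\delta/2}}|A-EA|=O_p(n^{-1/2}h^{-1})$.
\end{lemma}

The second lemma is deterministic. Write $\bE=\hat\bG-\bG$ and
\[
\bM=\sum_{k\le K}\lambda_k^{-1}\phi_k\otimes\phi_k,\qquad
\hat\bM=\sum_{k\le K}\hat\lambda_k^{-1}\hat\phi_k\otimes\hat\phi_k .
\]
We use Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\|\bE\|$ without further comment.

\begin{lemma}\label{l2}
If $\gamma_K>0$ and $\|\bE\|\le\gamma_K/4$, then $\|\bG^{1/2}(\hat\bM-\bM)\bG^{1/2}\|\le4\|\bE\|/\gamma_K$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{t1}]
Jointly Gaussian variables that converge almost surely converge in mean square, so $x$ is a differentiable curve in $\mathcal H$. Write $x=\tau U$, where $\tau(t)^2=Ex(t)^2$. The product rule gives
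\[
x^{(1)}=\frac{\tau^{(1)}}{\tau}\,x+\tau U^{(1)},
\]
which is (\ref{de}) with $Z=\tau U^{(1)}$ and $\beta=(\log\tau)^{(1)}=E(xx^{(1)})/\tau^2$. Differentiating $EU^2=1$ gives $E(UU^{(1)})=0$. As the elements of $\mathcal H$ are centered and jointly Gaussian, $Z$ is a centered Gaussian process and $Z(t)$ is independent of $X(t)$.

Coordinates in $\mathcal H$ are continuous linear functionals, so they commute with differentiation. Hence $x^{(1)}(t)$ has coordinates $\lambda_k^{1/2}\phi_k^{(1)}(t)$, and the series in (\ref{beta}), (\ref{gz}) and (\ref{rep}) are Parseval's identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}]
Following MY, treat the boundedly many pairs $(j,l)$ separately, absorbing $1\{N_i\ge\max(j,l)\}$ into $W_i=W_{ijl}$. Then $A=\sum_i\zeta_i$ with i.i.d.\ terms. Cut $\T$ into $O(1/h)$ intervals $I$ with lengths between $h$ and $2h$. By the fundamental theorem of calculus,
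\begin{equation}\label{sob}
\sup_{t\in I}\|F(t,\cdot)\|^2\le2|F|_I^2,\qquad
|F|_I^2:=\int_I\{h^{-1}\|F(t,\cdot)\|^2+h\|\partial_tF(t,\cdot)\|^2\}\,dt,
\end{equation}
and $|\cdot|_I$ is a Hilbert norm. We have $|\zeta_i|_I^2\le CW_i^2/(n^2h^3)$. This term vanishes unless $(T_{ij},T_{il})$ is within $O(h)$ of $I\times\T$, an event of probability $O(h)$. The product $\langle\zeta_1,\zeta_2\rangle_I$ vanishes unless this event occurs for both subjects and $|T_{1l}-T_{2l}|=O(h)$, which has probability $O(h^3)$. With $b=(nh^2)^{-1}\le1$, it follows that
\[
nE|\zeta_1|_I^2\le Cb,\qquad nE|\zeta_1|_I^4\le Cb^3h,\qquad
n^2E\langle\zeta_1,\zeta_2\rangle_I^2\le Cb^2h .
\]
The same bounds, with other constants, hold for $\bar\zeta_i=\zeta_i-E\zeta_i$. Expand $L_I=|\sum_i\bar\zeta_i|_I^2$ into diagonal and off-diagonal terms, as is usual for integrated squared errors [Hall (1984)]. This gives $EL_I\le Cb$ and
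\[
\var L_I\le nE|\bar\zeta_1|_I^4+2n^2E\langle\bar\zeta_1,\bar\zeta_2\rangle_I^2\le Cb^2h .
\]
Hence $E\max_I(L_I-EL_I)^2\le\sum_I\var L_I\le Cb^2$, so $\max_IL_I=O_p(b)$, and (\ref{sob}) gives the claim.

In the univariate case, $\var A(t)\le C/(nh)$ and $\var A^{(1)}(t)\le C/(nh^3)$. Integrate these bounds, and for the supremum use the scalar form of (\ref{sob}) with $I=\T_{\delta/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Let $m=(\lambda_K+\lambda_{K+1})/2$, $z=m+iy$ and $\ell=(\gamma_K^2/4+y^2)^{1/2}\le|z|$. Both $\bG$ and $\hat\bG$ have exactly $K$ eigenvalues above $m$. Their spectra are at distance at least $\ell$ and $\gamma_K/4$, respectively, from $z$. For real $\lambda\ne m$ the residue theorem gives
\[
\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{z(\lambda-z)}=
\begin{cases}1/\lambda,&\lambda>m,\\0,&\lambda<m.\end{cases}
\]
With $\bQ=(\bG-z)^{-1}$ and $\hat\bQ=(\hat\bG-z)^{-1}$, the resolvent identity therefore yields
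\[
\hat\bM-\bM=\frac1{2\pi}\int(\hat\bQ-\bQ)\frac{dy}z
=\frac1{2\pi}\int\bQ(\bE\hat\bQ\bE-\bE)\bQ\,\frac{dy}z .
\]
The middle factor has norm at most $2\|\bE\|$. Since $\lambda\le|z|+|\lambda-z|$,
\[
\|\bG^{1/2}\bQ\|^2=\sup_k\frac{\lambda_k}{|\lambda_k-z|^2}\le\frac{|z|}{\ell^2}+\frac1\ell\le\frac{2|z|}{\ell^2}.
\]
The norm in the lemma is thus at most $(2\pi)^{-1}\int4\|\bE\|\ell^{-2}\,dy=4\|\bE\|/\gamma_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Define $B$ like $\hat B$, but with $\mu$ in place of $\hat\mu$. Then $\theta=(ES)^{-1}EB$ is bounded uniformly in $(t,s)$. Either $|S^{-1}|\le1/c_0$ and $\hat\theta-\theta=S^{-1}\{\hat B-EB-(S-ES)\theta\}$, or $\hat\theta=0$ and $|S-ES|\ge c_0$. In both cases
\begin{equation}\label{ls}
|\hat\theta-\theta|\le C(|S-ES|+|B-EB|+|\hat B-B|).
\end{equation}
Lemma~\ref{l1} applies to the first two terms; the fourth moments are bounded by (C2), because the two errors in a raw covariance are independent. The third term is at most
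\[
\frac{Cd_n(1+d_n)}{nh^2}\sum_i\sum_{j\ne l}\kappa_2(w_{ijl})
\{1+|Y_{ij}-\mu(T_{ij})|+|Y_{il}-\mu(T_{il})|\}.
\]
The average here has bounded expectation and is also covered by Lemma~\ref{l1}. Thus
\begin{equation}\label{stoch}
\sup_t\|(\hat\theta_\nu-\theta_\nu)(t,\cdot)\|=O_p\{(nh^2)^{-1/2}+d_n\}.
\end{equation}

Next, $\theta$ is the coefficient vector of the least squares fit of $G\{(t,s)+hw\}$ by $p(w)$, with weight $\kappa_2(w)f_2\{(t,s)+hw\}$. Expand $G$ to degree $\nu+1$, with remainder $O(h^{\nu+2})$. The fit reproduces every monomial except, when $\nu=1$, the terms $h^2uv$ and $h^2v^2$. These are even in $w$, so under the even weight $\kappa_2(w)f_2(t,s)$ they contribute nothing to the coefficient of $u$. The actual weight differs from this one by a factor $1+O(h)$, so they contribute $O(h^3)$. Hence $h^{-\nu}\theta_\nu=G^{(\nu,0)}(t,s)+O(h^2)$ uniformly, and (\ref{e}) follows from (\ref{stoch}) and (C3).

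For the mean, the third term in (\ref{ls}) is absent and no monomial is missing. The same argument, which now does not use (C3), gives (\ref{mu}) and
\begin{equation}\label{dn}
d_n=O_p(n^{-1/2}h_{\mu,0}^{-1}+h_{\mu,0}^2).
\end{equation}

For (\ref{phi}) we argue essentially as MY do. From $\|(\bG-\lambda_k)\hat\phi_k\|\le2\|\bE\|$, the component of $\hat\phi_k$ orthogonal to $\phi_k$ has norm at most $2\|\bE\|/\delta_k$. This gives the familiar bound [Bosq (2000), Lemma~4.3]
\begin{equation}\label{dk}
\|\hat\phi_k-\phi_k\|\le2\sqrt2\,\|\bE\|/\delta_k .
\end{equation}
If $\bD$ and $\hat\bD$ are the operators with kernels $G^{(1,0)}$ and $\hat G^{(1,0)}$, then
\[
\hat\lambda_k(\hat\phi_k^{(1)}-\phi_k^{(1)})
=(\hat\bD-\bD)\hat\phi_k+\bD(\hat\phi_k-\phi_k)+(\lambda_k-\hat\lambda_k)\lambda_k^{-1}\bD\phi_k .
\]
As $\delta_k\le\lambda_k$, the right side has norm at most $C(e_1+e_0/\delta_k)$. In the stated range $\hat\lambda_k\ge\lambda_k/2$, and (\ref{phi}) follows.
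\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
By (\ref{e}) and (A4), $e_0/\gamma_K=o_p(1)$. We may therefore work on the event $|\T|^{1/2}e_0\le\gamma_K/4$, on which Lemma~\ref{l2} applies and $\hat\lambda_K\ge\lambda_K/2$. Put $g_\nu(t)=G^{(\nu,0)}(t,\cdot)$ and $\hat g_\nu(t)=\hat G^{(\nu,0)}(t,\cdot)$, and let $G_K^{(\nu,\eta)}$ be the sum of the first $K$ terms in (\ref{rep}). By (\ref{rep}) and (\ref{plug}),
\[
G_K^{(\nu,\eta)}(t,s)=\langle g_\nu(t),\bM g_\eta(s)\rangle,\qquad
\hat G_K^{(\nu,\eta)}(t,s)=\langle\hat g_\nu(t),\hat\bM\hat g_\eta(s)\rangle .
\]
Now $g_\nu(t)$ is the image under $\bG^{1/2}$ of $\sum_k\lambda_k^{1/2}\phi_k^{(\nu)}(t)\phi_k$, whose squared norm is $G^{(\nu,\nu)}(t,t)\le C$. Lemma~\ref{l2} gives
\[
|\langle g_\nu(t),(\hat\bM-\bM)g_\eta(s)\rangle|\le Ce_0/\gamma_K ,
\]
and in particular $\|\hat\bM^{1/2}g_\nu(t)\|\le C$. Also $\|\hat\bM^{1/2}\{\hat g_\nu(t)-g_\nu(t)\}\|\le\rho_\nu:=e_\nu(2/\lambda_K)^{1/2}$. By bilinearity and the Cauchy--Schwarz inequality,
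\begin{equation}\label{main}
\sup_{t,s}|\hat G_K^{(\nu,\eta)}-G_K^{(\nu,\eta)}|
\le C(e_0/\gamma_K+\rho_\nu+\rho_\eta+\rho_\nu\rho_\eta).
\end{equation}
Here $\rho_0\le Ce_0/\gamma_K$, because $\gamma_K\le(\lambda_1\lambda_K)^{1/2}$.

The truncation error satisfies
\begin{equation}\label{tail}
|G^{(\nu,\eta)}(t,s)-G_K^{(\nu,\eta)}(t,s)|\le R_{K,\nu}(t)+R_{K,\eta}(s).
\end{equation}
It tends to zero uniformly. Indeed, the $R_{K,\nu}$ are continuous and decrease to zero in $K$. Along a subsequence with $K\to\infty$, Dini's theorem applies; along one with $K$ constant, (A4) forces $R_{K,\nu}\equiv0$.

For (b), the right side of (\ref{main}) is $O_p(\omega_n)=o_p(1)$. This gives the two bounds for $\hat G_K^{(1,1)}$. It also shows that all four kernels are estimated uniformly consistently. By (A3), with probability tending to one the estimated kernels are bounded and the estimated variances exceed $c/2$. On this range the rational functions of Section~2.3 are Lipschitz, so (\ref{main}) and (\ref{tail}) give the remaining bounds.

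For (a), the case $\nu=\eta=0$ of (\ref{main}) does not involve $\rho_1$. So $\hat G_K^{(0,0)}$ is still uniformly consistent, and $\|\hat G_K^{(0,0)}-G\|_u\le C(e_0/\gamma_K+r_K)$. For the numerator write
\[
\hat G_K^{(1,0)}(t,t)=\langle g_1(t),\hat\bM\hat g_0(t)\rangle
+\langle\hat g_1(t)-g_1(t),\hat\bM\hat g_0(t)\rangle .
\]
The first term is within $Ce_0/\gamma_K$ of $G_K^{(1,0)}(t,t)$, by the argument for (\ref{main}) with $\rho_1=0$. In the second, $\hat\bM\hat g_0(t)=\sum_{k\le K}\hat\phi_k(t)\hat\phi_k$, whose squared norm integrates to $K$. Hence
\[
\|\hat G_K^{(1,0)}-G^{(1,0)}\|_u\le C(e_0/\gamma_K+r_K)+\sqrt K\,e_1 .
\]
The claim follows from (\ref{e}), since $\beta$ is bounded and, on the diagonal,
\[
\hat\beta_K-\beta=\{\hat G_K^{(1,0)}-G^{(1,0)}-\beta(\hat G_K^{(0,0)}-G)\}/\hat G_K^{(0,0)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Always $a_0/\lambda_K\le a_0/\gamma_K\le\alpha_n$. In case (i), $\lambda_K$ is bounded below, so $\omega_n=O(\alpha_n)$. In case (ii),
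\[
a_1/\sqrt{\lambda_K}\le C(a_0/\lambda_K)^{3/4}\lambda_K^{1/4}\le C(\alpha_n+\lambda_{K+1})\to0 .
\]
By the Arzel\`a--Ascoli theorem, an orthonormal sequence has no subsequence with derivatives bounded in $L^2$, so $\|\phi_k^{(1)}\|\to\infty$. For large $n$ we thus have $\lambda_{K+1}\le\lambda_{K+1}\|\phi_{K+1}^{(1)}\|^2\le C\min(\|R^*_{K,1}\|_s,\|R_{K,1}\|)$, and this term is absorbed by the truncation errors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The covariance is infinitely differentiable, and $\phi_1,\phi_2$ ensure (A3). We have $K\to\infty$, $K=O(\log\log n)$, $a_0\asymp n^{-1/3}$, $a_1\asymp K^{-4}$ and $\delta_k\ge1/(2\log n)$ for $k\le K$. This gives (A4), while (\ref{dn}) gives $d_n=O_p(n^{-1/3})$ and hence (C3). The other conditions are immediate. With probability tending to one the rule for singular fits is not used, so the estimates are exactly those of MY.

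Let $h=K^{-2}$. Under the product kernel and the uniform design, $u$ is orthogonal to $1$, $u^2$ and $v$. The population fit $h^{-1}\theta_1$ is therefore
\[
D_h(t,s)=\sum_k\lambda_k(\partial_h\phi_k)(t)(J_h\phi_k)(s),
\]
where
\[
J_hf(s)=\int\kappa_1(v)f(s+hv)\,dv,\qquad
\partial_hf(t)=\frac{\int u\kappa_1(u)f(t+hu)\,du}{h\int u^2\kappa_1(u)\,du}.
\]
The operator $J_h$ multiplies frequency $k$ by $q(kh)$, where $q(y)=\int\kappa_1(v)\cos(2\pi yv)\,dv$ and $-q^{(1)}(y)\asymp y$ as $y\downarrow0$. Hence $\langle J_h\phi_k,\phi_K\rangle=0$ unless $k\in\{K-1,K\}$, and
\[
\langle J_h\phi_{K-1},\phi_K\rangle=\tfrac12\{q(Kh-h)-q(Kh)\}\asymp Kh^2=K^{-3}.
\]
On frequencies $k\le K$, the operator $\partial_h$ is differentiation times a factor $1+O(K^2h^2)$, so $\|\partial_h\phi_{K-1}\|\asymp\|\partial_h\phi_K\|\asymp K$. Since $\lambda_K=\lambda_{K-1}^3$, the term $k=K-1$ dominates, and the operator $\bD_h$ with kernel $D_h$ satisfies $\|\bD_h\phi_K\|\asymp\lambda_{K-1}K^{-2}$.

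The kernels $D_h$ are uniformly bounded, so (\ref{stoch}) and (\ref{dk}) give $\|\hat\bD\hat\phi_K-\bD_h\phi_K\|=O_p(n^{-1/4})$. This is negligible because $\lambda_{K-1}\ge1/\log n$. Also $\hat\lambda_K/\lambda_K\to1$ in probability. With probability tending to one, therefore,
\[
\hat\lambda_K\|\hat\phi_K^{(1)}\|^2=\frac{\|\hat\bD\hat\phi_K\|^2}{\hat\lambda_K}
\ge\frac1{CK^4\lambda_{K-1}}\longrightarrow\infty .
\]
On this event all terms of $\hat G_K^{(1,1)}$ are nonnegative definite, so the left side is a lower bound for both $\|\hat G_K^{(1,1)}\|_s$ and $\int\hat G_K^{(1,1)}(t,t)\,dt\le\|\hat G_K^{(1,1)}\|_u$. Finally,
\[
\hat V_K(t)=\hat G_K^{(1,1)}(t,t)-\hat\beta_K(t)^2\hat G_K^{(0,0)}(t,t).
\]
The last term has integral $O_p(1)$ by Theorem~\ref{t3}(a) and the uniform consistency of $\hat G_K^{(0,0)}$. Hence $\|\hat V_K\|\to\infty$ in probability.
\end{proof}

\section*{References}
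{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer, New York.
\item Ash, R. B. and Gardner, M. F. (1975). \emph{Topics in Stochastic Processes}. Academic Press, New York.
\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer, New York.
\item Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probab. Theory Related Fields} \textbf{138} 325--361.
\item Cram\'er, H. and Leadbetter, M. R. (1967). \emph{Stationary and Related Stochastic Processes}. Wiley, New York.
\item Dai, X., M\"uller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. \emph{Statist. Sinica} \textbf{28} 1583--1609. Correction: \textbf{32} (2022) 179--180.
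\item Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} \textbf{32} 1--37.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} \textbf{14} 1--16.
\item Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.
\item Kato, T. (1995). \emph{Perturbation Theory for Linear Operators}. Springer, Berlin.
\item Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} \textbf{38} 3321--3351.
\item Liu, B. and M\"uller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. \emph{J. Amer. Statist. Assoc.} \textbf{104} 704--717.
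\item M\"uller, H.-G. and Yao, F. (2010). Empirical dynamics for longitudinal data. \emph{Ann. Statist.} \textbf{38} 3458--3486. arXiv:1211.2630.
\item Tran, P. and Vishnoi, N. K. (2025). Perturbation bounds for low-rank inverse approximations under noise. arXiv:2510.25571.
\item Verzelen, N., Tao, W. and M\"uller, H.-G. (2012). Inferring stochastic dynamics from functional data. \emph{Biometrika} \textbf{99} 533--550.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} \textbf{100} 577--590.
\end{list}}

\end{document}
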